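# FICTITIOUS PLAY WITH PRIVATE HISTORIES IN SYMMETRIC ZERO-SUM GAMES: A THRESHOLD AT FIVE STRATEGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of players is randomly matched to play a symmetric zero-sum game with a unique equilibrium. Each player best-responds to her own record of opponents' actions. We ask whether the current distribution of play converges, both in the exact updating process and in the diffusion limit of Ramsza and Seymour. If the equilibrium uses at most four strategies, play converges from every initial density of weights with finite mean. With five or more strategies, convergence fails for an open set of games (almost every game of this set, for the exact process) and an open set of initial densities. Beliefs still converge, but play approaches a cycle. Along it the population is nearly unanimous most of the time, and a majority repeatedly adopts strategies whose equilibrium weight can be made arbitrarily small.

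## 1. Introduction

Fictitious play was proposed by Brown [1], and Robinson [14] proved that its beliefs converge to equilibrium in zero-sum games. Her theorem does not describe current behavior. A fictitious player chooses pure strategies, and her choices may keep cycling while her beliefs settle down.

One remedy is to perturb payoffs [3]. Play then converges in zero-sum games, but to an equilibrium of the perturbed game [5]. Another is to keep exact best replies and consider a population with private histories [2, 6]. Players who have seen different samples choose different strategies, so the population might come to play the mixed equilibrium itself.

Hopkins [6] showed that aggregation produces a positive definite dynamic. Ramsza and Seymour [13] derived it as a first-order approximation to the updating process, the continuity limit. They also obtained a second-order approximation, the diffusion limit, which retains the sampling differences between players. They proved convergence of play in $2\times2$ anti-coordination games, and left open how the diffusion limit behaves in other games and with more strategies. Perepelitsa [12] obtained a related $2\times2$ result for the first-order equation. Fudenberg and Takahashi [4] studied private histories under perturbed best replies.

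This paper answers the question of [13] for generic zero-sum games, both for the diffusion limit and for the process that it approximates. Play converges from every initial density with finite mean, in almost every symmetric zero-sum game with $n$ strategies, if and only if $n\le4$.

Two effects of sampling compete. Private records spread out over time, which damps oscillations. However, their dispersion depends on what has been played, and the largest of several noisy payoff estimates is biased upwards. A group of strategies may therefore look better the more it is used. We show that this second effect can never expand phase volume. In the plane, that forces convergence. With five strategies it can expand one plane while contracting another, and it then sustains a stable cycle.

An advantage for strategies with noisier payoff estimates appears as the variance premium in Osawa's model with fixed samples and logit choice [11]. We also use the conservative structure of zero-sum learning [9, 10], the regret argument for perturbed leaders [7], and the method of averaging [15].

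Section 2 sets out the model. Section 3 states and proves the main results, using calculations deferred to two Appendices. Section 4 concludes.

## 2. The model

**2.1. General setting.** The payoff matrix $A=-A^{\mathrm T}$ is $n\times n$ and has distinct rows. An equilibrium is a point $x$ of the simplex with $Ax\le0$. Throughout we impose the following.

**Condition 2.1.** The game has a unique equilibrium $x^*$.

Let $S$ be its support and $d=|S|$. Tucker's theorem [16] says that some equilibrium satisfies $x-Ax>0$. Hence $(Ax^*)_k<0$ for $k\notin S$. The kernel of $A_{SS}$ is spanned by $x^*$, since otherwise we could perturb $x^*$ within it. A skew matrix has even rank, so $d$ is odd.

Condition 2.1 holds for almost every $A$. Indeed, if all principal minors of even order are non-zero, every principal submatrix has a kernel of dimension at most one. Any two equilibria lie in the kernel associated with the union of their supports.

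A player holds weights $x\in\Omega=\mathbb R^n_+$ and adds the unit vector $e_k$ when she observes strategy $k$. For $x\in\mathbb R^n$, put $b_i(x)=1$ if $(Ax)_i>(Ax)_j$ for all $j\ne i$, and $b_i(x)=0$ otherwise. Off the tie hyperplanes, $\sum_i b_i=1$. If the weights have density $p(x,t)$, the distribution of play is
$$\mu(t)=\int b(x)p(x,t)\,dx .$$
We call the initial density the *prior*, and always assume that it has finite mean.

**2.2. Updating process.** Each player meets random opponents at the times of a Poisson process of rate one. This gives the *exact model*
$$\frac{\partial p}{\partial t}=\sum_k\mu_k(t)\,[\,p(x-e_k,t)-p(x,t)\,].\tag{1}$$
It is the continuous-time form of equation (3) of [13], with the space step scaled to one. Expansion to second order gives the *diffusion limit*
$$\frac{\partial p}{\partial t}=\sum_k\mu_k(t)\Big[-\frac{\partial p}{\partial x_k}+\frac12\frac{\partial^2p}{\partial x_k^2}\Big],\tag{2}$$
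with no flux through $\partial\Omega$. The continuity limit keeps only the first derivatives.

To speak of open sets of priors we use *regular* priors. For (2), these are the densities with finite third moment, with the norm $\int(1+|y|)^3|p|\,dy$. For (1), they are the Schwartz densities vanishing outside $\Omega$, with the Schwartz topology. In both cases the continuously differentiable priors of full support, which are those assumed in [13], are dense.

**2.3. Solutions.** Let $Y$ be distributed according to the prior. Given $Y$, let $X_1,\dots,X_n$ be independent processes starting at $Y_1,\dots,Y_n$. For (1) they have unit-rate Poisson increments. For (2) they are Brownian motions with unit drift, reflected at zero. Write $X(c)=(X_k(c_k))_k$.

As in [13, Appendix A], the solution at time $t$ is the density of $X(c(t))$, where
$$\dot c=\mu=F(c):=\mathbf E\,b(X(c)),\qquad c(0)=0.\tag{3}$$
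The map $F$ is continuous, and our results apply to every solution of (3).

Let $\varphi_c$ be the normal density with mean and variance $c$. The reflected kernel [13, (44), (58)] can be written, for $x\ge0$, as
$$q(x;y,c)=(\sigma_y*\varphi_c)(x),\qquad \sigma_y=\delta_y+e^{-2y}\delta_{-y}-2e^{2z}\mathbf 1_{\{z<-y\}}dz.\tag{4}$$
The signed measure $\sigma_y$ has mass one, and $q\le 2/\sqrt{2\pi c}$. Since $\int e^{-z}|\sigma_y|(dz)\le4$, the total variation of $\sigma_y*\varphi_c$ on $x<0$ is at most $4e^{-c/2}$.

**2.4. Beliefs.** We first check that beliefs converge. The letter $C$ denotes constants that may change from line to line.

**Proposition 2.2.** *In both models, $c(t)=tx^*+O(\sqrt t)$ and $\mathbf E|X(c(t))/t-x^*|=O(t^{-1/2})$. For $k\notin S$, $\mu_k(t)$ tends to zero and is integrable.*

*Proof.* Put $U(x)=\max_i(Ax)_i$ and $V(c)=\mathbf E\,U(X(c))$. We claim that
$$|\partial_kV-(A^{\mathrm T}F)_k|\le C/\sqrt{c_k}\qquad\text{for }c_k>0.\tag{5}$$
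Condition on $Y$ and on the other coordinates. Then $U$ is a convex piecewise linear function of $x_k$, with bounded slopes and at most $n$ pieces. In the exact model, $U(X+e_k)-U(X)$ equals the slope at $X$ unless the step meets a kink, which has probability at most $C/\sqrt{c_k}$. In the diffusion limit, integration by parts gives
$$\frac{d}{dc_k}\int Uq\,dx=\int U'q\,dx+\tfrac12U'(0)q(0)+\tfrac12\int q\,dU' ,$$
and the bound on $q$ applies. This proves (5).

Since $\mu^{\mathrm T}A\mu=0$, we get $\dot V\le C\sum_{c_k>0}\dot c_k/\sqrt{c_k}$, and so $V\le V(0)+C\sqrt t$. Also $\mathbf EX(c)=c+O(1)$, so Jensen's inequality gives $U(c/t)\le C/\sqrt t$ for $t\geq1$. On the simplex $U$ is non-negative and piecewise linear, and vanishes only at $x^*$. Thus $|x-x^*|\le CU(x)$, which proves the first estimate. The second follows because $X-Y-c$ has fourth moment $O(t^2)$.

For $k\notin S$, $b_k$ vanishes near $x^*$. Hence $\mu_k(t)\le\mathbf P(|Y|>t/C)+Ct^{-2}$ for large $t$. □

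## 3. Strategy distribution

**3.1. Main results.**

**Theorem 3.1.** *Suppose that the unique equilibrium uses at most four strategies. Then, in both models, $\mu(t)\to x^*$ for every prior with finite mean.*

**Theorem 3.2.** *Let $n\ge5$ and $0<\eta<1/4$. There is a non-empty open set $\mathcal U$ of skew $n\times n$ matrices, each with a unique equilibrium satisfying*
$$x_1^*+x_2^*+x_3^*<\eta,\qquad |x_4^*-\tfrac12|<\eta,\qquad|x_5^*-\tfrac12|<\eta,$$
*with the following property. For every $A\in\mathcal U$ in the diffusion limit, and almost every $A\in\mathcal U$ in the exact model, there is a non-empty open set of regular priors for which:*

1. *the limit set of $\mu(t)$ is a simple closed curve that does not contain $x^*$;*
2. *$\limsup_{t\to\infty}(\mu_1+\mu_2+\mu_3)(t)>1/2$;*
3. *for each $i\in\{4,5\}$, the set of times at which $\mu_i(t)>1-\eta$ has lower density at least $1/2-\eta$.*

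**Corollary 3.3.** *In either model, play converges from every prior with finite mean in almost every symmetric zero-sum $n\times n$ game if and only if $n\le4$.*

**Remark 3.4.** The continuity limit behaves differently. There $X(c)=Y+c$ and $\nabla V=A^{\mathrm T}F$, so $V$ is conserved. If $x^*$ is interior, $V$ is convex with compact level sets modulo $x^*$, and is minimal exactly where $F=x^*$. Play therefore converges to $x^*$ only if it starts there. So the agreement between the two limits found in [13] already fails in Rock-Paper-Scissors.

**3.2. Reduction.** Assume $d\ge3$, and let $T=\{u\in\mathbb R^S:\sum_i u_i=0\}$. The matrix $A_{SS}$ maps $T$ bijectively onto $(x^*)^\perp$, which is a complement of $\mathbb R\mathbf 1$. So there is a unique linear map $P:\mathbb R^{S^c}\to T$ with $A_{SS^c}y-A_{SS}Py\in\mathbb R\mathbf 1$ for all $y$. The best reply within $S$ to $x$ is then the best reply to $x_S+Px_{S^c}$ in the game $A_{SS}$.

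For the exact model, let $\nu$ be the law of $Y_S+PX_{S^c}(c)$, and let $Z(c_S)$ have independent Poisson coordinates with means $c_k$. For the diffusion limit, let
$$\nu=\mathbf E\Big[\Big(\bigotimes_{k\in S}\sigma_{Y_k}\Big)*\delta_{PX_{S^c}(c)}\Big],$$
and let $Z(c_S)$ have independent coordinates with densities $\varphi_{c_k}$. When applied to vectors in $\mathbb R^S$, the symbols $A$, $b$ and $U$ will refer to the game $A_{SS}$. Define
$$F^\nu(c_S)=\int\mathbf E\,b(y+Z(c_S))\,\nu(dy).$$
By (4),
$$|F_S(c)-F^\nu(c_S)|\le C\sum_{k\notin S}F_k(c)+C\sum_{k\in S}e^{-c_k/2}.\tag{6}$$

Write $\|\nu\|_j=\int(1+|y|)^j|\nu|(dy)$. The measure $\nu$ depends on $c$ only through $c_{S^c}$. By Proposition 2.2, each of these coordinates is identically zero or has a finite positive limit. Continuity of the transition kernels then shows that $\nu$ converges in $\|\cdot\|_1$ along every solution.

Let $\xi$ be centered normal with covariance $\operatorname{diag}(x^*)$, and define the smooth functions
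$$G(u)=\mathbf E\,b(u+\xi),\qquad H(u)=\mathbf E\,U(u+\xi).$$
Call $x^*$ *Diophantine* if $|l\cdot x^*|\ge C^{-1}|l|^{-C}$ for some $C$ and all non-zero $l\in\mathbb Z^d$. Almost every point of the simplex is Diophantine. The next result is proved in Appendix A.

**Proposition 3.5.** *Let $\nu,\nu'$ be probability densities in the exact model, or signed measures of mass one in the diffusion limit. The following hold as $t\to\infty$, uniformly for bounded $u\in\mathbb R^d$.*

*(a) If $\|\nu\|_1<\infty$, there is a continuous function $G_1$, depending on $\nu$, such that*
$$F^{\nu'}(tx^*+\sqrt t\,u)=G(u)+t^{-1/2}\big[G_1(u)+o(1)+O(\|\nu'-\nu\|_1)\big].$$

*(b) In the diffusion limit, suppose $\|\nu\|_3<\infty$. In the exact model, suppose that $\nu$ is Schwartz and $x^*$ is Diophantine. Then, locally uniformly in $\nu$,*
$$F^\nu(tx^*+\sqrt t\,u)=G(u)+t^{-1/2}G_1(u)+t^{-1}G_2(u)+O(t^{-3/2}).$$
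*Here, with $m$ the mean of $\nu$,*
$$2G_1=\sum_k\Big(u_k\partial_k^2+2m_k\partial_k+\frac\kappa3x_k^*\partial_k^3\Big)G,\tag{7}$$
*where $\kappa=1$ in the exact model and $\kappa=0$ in the diffusion limit. The formulas for $G_1,G_2$ make sense without the Diophantine condition. They are smooth in $u$, $A$ and the first two moments of $\nu$, and commute with permutations preserving $A$ and $\nu$. In the diffusion limit, (7) also holds in case (a).*

Suppose for the moment that strategies outside $S$ are never played. Put $c_S=tx^*+\sqrt t\,u$, so that $u\in T$, and use the time $s=2\sqrt t$. Equation (3) becomes $du/ds=F_S-x^*-u/s$. In case (b), therefore,
$$\frac{du}{ds}=f_0(u)+\frac{f_1(u)}s+\frac{f_2(u)}{s^2}+O(s^{-3}),\tag{8}$$
where $f_0=G-x^*$, $f_1=2G_1-u$ and $f_2=4G_2$.

We have $\nabla H=A^{\mathrm T}G=A^{\mathrm T}f_0$. Thus $f_0$ is the Hamiltonian field of $H$ for the non-degenerate skew form defined by $A$ on $T$. It preserves $H$ and has zero divergence.

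The function $U$ is positive on $T\setminus\{0\}$, so $H\ge U$ has compact sublevel sets in $T$. It is also strictly convex there, because $\xi$ has full support and $U$ is not affine along any line through $0$ in $T$. Hence $G$ is injective on $T$, and equals $x^*$ exactly at the minimizer of $H$.

For a Hamiltonian flow in a plane, time along a closed orbit is proportional to arc length divided by $|\nabla H|$. So the time average of $a=\nabla H\cdot f_1$ over the orbit $H=h$ is
$$\bar a(h)=\frac{\text{outward flux of }f_1\text{ through }\{H=h\}}{\frac{d}{dh}\operatorname{Area}\{H\le h\}}.\tag{9}$$

**3.3. Convergence.** The sign of this flux is controlled by a simple property of zero-sum games.

**Lemma 3.6.** *For every $x$ and every real $r$, $\sum_kb_k(x+re_k)\le1$. Consequently $\sum_k\partial_k^2G_k\le0$, and in the exact model $\operatorname{div}F^\nu\le0$.*

*Proof.* If two terms $j\neq k$ both equal one, then $(Ax)_k>(Ax)_j+ra_{jk}$ and $(Ax)_j>(Ax)_k+ra_{kj}$. Adding gives $0>0$.

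It follows that $r\mapsto\sum_kG_k(u+re_k)$ is maximal at $r=0$, which gives the second claim. The third follows from
$$\partial_kF^\nu_k=\int\mathbf E\,[\,b_k(y+Z+e_k)-b_k(y+Z)\,]\,\nu(dy).\qquad\square$$

The Jacobians of $G$, $F^\nu$ and the field (7) have range in $T$, so their traces on $T$ and on $\mathbb R^d$ agree. Whenever (7) holds, we therefore have
$$\operatorname{div}_Tf_1=-(d-1)+\sum_k\partial_k^2G_k\le-(d-1).\tag{10}$$

*Proof of Theorem 3.1.* The case $d=1$ is contained in Proposition 2.2, so let $d=3$. Define $u\in T$ by
$$c_S=\Big(t-\sum_{k\notin S}c_k\Big)x^*+\sqrt t\,u.$$
By Proposition 2.2, $u$ is bounded. Apply (6) and Proposition 3.5(a) with the limiting measure $\nu$. Since $G$ is constant along $x^*$, we obtain $\mu_S=G(u)+o(1)$ and
$$\frac{du}{ds}=f_0(u)+\frac{f_1(u)+o(1)}s+e(s),\qquad\int^\infty|e(s)|\,ds<\infty.$$

The flux of $G_1$ out of any level curve of $H$ is non-positive. In the diffusion limit this follows from (10). In the exact model, $G_1$ is a locally uniform limit of the fields $\sqrt t\,[F^\nu(tx^*+\sqrt t\,u)-G(u)]$, whose divergence is non-positive by Lemma 3.6. The term $-u$ has negative flux. Hence $\bar a(h)<0$ for all $h>\min H$.

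Fix $h_1>\min H$, and take $h_2>h_1$ above all values of $H(u(s))$ for $s\ge1$. On the annulus $h_1\le H\le h_2$ we have $\bar a\le-3\gamma$ for some $\gamma>0$. Choose a smooth function $a_1$ within $\gamma$ of $a$. Integration along the closed orbits gives a smooth function $k$ with $f_0\cdot\nabla k=a_1-\bar a_1$. While $u$ is in the annulus and $s$ is large,
$$\frac d{ds}\Big(H-\frac ks\Big)\le\frac{a-a_1+\bar a_1+o(1)}s+C|e|\le-\frac\gamma{2s}+C|e|.$$
Since $\int^\infty ds/s=\infty$, the solution falls below the level $h_1$ at arbitrarily late times. By the same inequality, later excursions above $h_1$ have height $o(1)$. As $h_1$ was arbitrary, $H(u)\to\min H$. Therefore $G(u)\to x^*$. □

**3.4. Cycles.** Let $0<\alpha<1$, $\beta=(1-\alpha)/2$ and $\varepsilon>0$. Consider the five-strategy game
$$A_0=\begin{bmatrix}\alpha^{-1/2}R&\varepsilon\beta\mathbf 1&-\varepsilon\beta\mathbf 1\\-\varepsilon\beta\mathbf 1^{\mathrm T}&0&\varepsilon\alpha\\ \varepsilon\beta\mathbf 1^{\mathrm T}&-\varepsilon\alpha&0\end{bmatrix},\qquad R=\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix}.\tag{11}$$
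This is a Rock-Paper-Scissors game with small stakes, one of whose strategies has been replaced by a Rock-Paper-Scissors game with large stakes. Its kernel is spanned by the unique equilibrium $x^*=(\alpha/3,\alpha/3,\alpha/3,\beta,\beta)$.

If strategies 1, 2 and 3 have been used equally often, the inner game contributes nothing to their mean payoffs. In a private record, however, the best of the three gains an amount of order $\sqrt{c_1+c_2+c_3}$. Use of the group thus encourages further use.

Take $\nu$ invariant under cyclic permutation of strategies 1, 2, 3. Let $f_1^0,f_2^0$ be the fields in (8) given by the formulas of Proposition 3.5(b). Split $T=\Pi\oplus\Pi'$, where
$$\Pi=\{u\in T:u_1=u_2=u_3\},\qquad\Pi'=\{u\in T:u_4=u_5=0\}\cong\mathbb C.$$
The cyclic permutation fixes $\Pi$ and rotates $\Pi'$ through $2\pi/3$. Hence $f_0,f_1^0,f_2^0$ are tangent to $\Pi$. At points of $\Pi$, their derivatives act on $\Pi'$ as complex scalars.

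The next two propositions are proved in Appendix B. Bars denote time averages over orbits of $f_0$ in $\Pi$.

**Proposition 3.7.** *The scalar for $f_0$ is purely imaginary, say $i\omega$. Denote the scalar for $f_1^0$ by $\lambda$. Given $\eta$, one can choose $\alpha<\eta$ and $\varepsilon$ so that some periodic orbit $\Gamma=\Pi\cap\{H=h_*\}$ of $f_0$ satisfies*
$$\bar a(h_*)=0,\qquad\bar a'(h_*)<0,\qquad\overline{\operatorname{Re}\lambda}(h_*)<-1,\qquad\oint_\Gamma\omega\,ds\notin\pi\mathbb Z.\tag{12}$$
*Moreover, $G_1+G_2+G_3$, the sum of the first three components of $G$, exceeds $1/2$ somewhere on $\Gamma$. Each of the last two components exceeds $1-\eta$ for more than a fraction $1/2-\eta$ of the period. The choices do not depend on $\nu$ or on the model.*

Fix a ball containing $\Gamma$ in its interior, and measure vector fields in the $C^3$ norm on this ball.

**Proposition 3.8.** *To every triple $(A,f_1,f_2)$ sufficiently close to $(A_0,f_1^0,f_2^0)$, with $A$ skew, one can assign a periodic orbit $\Gamma'$ of the corresponding field $f_0$, and non-empty sets $\mathcal R_s\subset T$ for large $s$, such that:*

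*(a) $\Gamma'$ and its time parametrization tend to those of $\Gamma$ as the triple tends to $(A_0,f_1^0,f_2^0)$;*

*(b) the condition $u\in\mathcal R_s$ is open jointly in $u$ and the triple;*

*(c) for each $K$ there is $s_K$, independent of the triple, with the following property. Suppose $u$ satisfies (8) with remainder at most $Ks^{-3}$ in the ball, and $u(s_1)\in\mathcal R_{s_1}$ for some $s_1\ge s_K$. Then $u(s)\in\mathcal R_s$ for all $s\ge s_1$, and $u(s)$ approaches $\Gamma'$.*

*Proof of Theorem 3.2.* Choose $A_0$ as in Proposition 3.7. If $n>5$, add any skew block with distinct rows, and set $a_{jk}=L=-a_{kj}$ for $j\le5<k$. For large $L$ the added strategies are strictly dominated, in this game and in all nearby games, so they are never played. At this game $P=0$.

Fix a cyclically invariant regular prior $p^\circ$. For $A$ in a small neighborhood $\mathcal U$, the equilibrium is unique and satisfies the stated bounds. The triple determined by $A$ and $p^\circ$ lies within the range of Proposition 3.8. Shrinking $\mathcal U$ if necessary, the strict inequalities for $G$ in Proposition 3.7 hold on $\Gamma'$, for this triple and all nearby ones.

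The map $A\mapsto x^*$ is a submersion onto the five-strategy simplex. Indeed, replacing $A$ by $EAE$, with $E$ positive diagonal, replaces $x^*$ by a multiple of $E^{-1}x^*$. So $x^*$ is Diophantine for almost every $A\in\mathcal U$. Fix $A\in\mathcal U$, with this restriction in the exact model. Then (8) holds for $p^\circ$, with some constant $K$.

Take $s_1=2\sqrt{t_1}\ge s_K$ large and $u_1\in\mathcal R_{s_1}$. The vector $c^0=t_1x^*+\sqrt{t_1}\,u_1$ is positive on $S$. Let $p^*$ be the density of $X(c^0)$ under the prior $p^\circ$. It is again a regular prior, and the Markov property gives
$$F_{p^*}(c)=F_{p^\circ}(c+c^0),\tag{13}$$
where subscripts indicate the prior.

For a prior $p$ near $p^*$, put $s=2\sqrt{t+t_1}$ and define $u$ by
$$c(t)+c^0=(t+t_1)x^*+\sqrt{t+t_1}\,u.$$
Apply Proposition 3.5(b) at the point $u-2c^0/s$ and expand in $1/s$. This gives (8) for large $s$, with coefficients continuous in $p$ and a common remainder constant $K'$. By (13), the coefficients for $p^*$ are those for $p^\circ$, and the solution for $p^*$ stays in $\mathcal R_s$ for all $s\ge s_1$.

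Now $|F_p-F_{p^*}|\le\int|p-p^*|$, and $F_{p^*}$ is locally Lipschitz in $c_S$ by (13). Gronwall's inequality and Proposition 3.8(b) show that, for $p$ close enough to $p^*$, the solution lies in its own set $\mathcal R_{s_2}$ at a fixed large time $s_2\ge s_{K'}$. It therefore approaches its orbit $\Gamma'$.

Since $\mu_S=G(u)+o(1)$ and $G$ is injective, conclusions 1 and 2 follow. Each revolution takes a bounded time in $s$ and asymptotically follows the flow of $f_0$. During a revolution, $dt/ds=s/2$ changes by a factor tending to one. Limiting time fractions in $s$ and $t$ therefore agree, which gives conclusion 3. □

## 4. Conclusions

Private histories turn Robinson's convergence of beliefs into convergence of play in generic symmetric zero-sum games with up to four strategies. No payoff perturbation is needed. From five strategies on, the same sampling noise can synchronize the population. The diffusion limit of [13] has the same threshold as the exact process, whereas the continuity limit misses the damping altogether.

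The results concern a continuum of players, and we make no claim about a fixed finite population as $t\to\infty$. Our cycles are far from equilibrium in behavior, but the example has stakes of very different sizes, and we have not shown that the payoff losses are large. It remains open how common such cycles are in large games, and whether some game fails to converge from almost every prior.

## Appendix A. Expansion of the aggregate best reply

We prove Proposition 3.5. Put $c=tx^*+\sqrt t\,u$ and $\psi(x)=\int b(x+y)\,\nu(dy)$, so that $F^\nu(c)=\mathbf E\,\psi(Z(c))$.

**A.1. The smooth part.** Let $\rho_0$ be the density of $\xi$. There are polynomials $Q_1,Q_2$, with coefficients polynomial in $u$ and smooth in $x^*$, such that
$$\rho(x)=t^{-d/2}\big[(1+t^{-1/2}Q_1+t^{-1}Q_2)\rho_0\big]\Big(\frac{x-c}{\sqrt t}\Big)$$
approximates the law of $Z(c)$ with error $O(t^{-3/2})$. In the normal case this is Taylor's formula, with the error in $L^1(\mathbb R^d)$. In the Poisson case it is the local Edgeworth expansion given by Stirling's formula, with the error in $\ell^1(\mathbb Z^d)$; see [8].

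We have $\int\rho\psi=\int b\,(\rho*\nu)$ and $b(c+\sqrt t\,\xi)=b(u+\xi)$. Derivatives of $\rho$ of order $j$ have $L^1$ norm $O(t^{-j/2})$. Expanding $\rho(x-y)$ in $y$ therefore gives
$$\int\rho\psi=G+t^{-1/2}G_1+t^{-1}G_2+O(\|\nu\|_3\,t^{-3/2}).$$
If only $\|\nu\|_1<\infty$, dominated convergence gives the first two terms with error $o(t^{-1/2})$.

The variable $(Z_k-c_k)/\sqrt t$ has variance $x_k^*+u_k/\sqrt t$ and third cumulant $\kappa x_k^*/\sqrt t+O(1/t)$. The measure $\nu$ shifts the mean by $m/\sqrt t$. These three corrections give (7). Smoothness in $A$ holds because the payoff differences at $u+\xi$ form a non-degenerate normal vector. The symmetry assertion follows from the construction.

Finally, $b(y+Z)\ne b(Z)$ requires $Z$ to lie within distance $|y|$ of a tie hyperplane. This has probability at most $C(1+|y|)/\sqrt t$. Since $\nu-\nu'$ has mass zero,
$$|F^\nu(c)-F^{\nu'}(c)|\le Ct^{-1/2}\|\nu-\nu'\|_1.\tag{14}$$
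This completes the proof for the diffusion limit.

**A.2. The lattice correction.** In the exact model, first let $\nu$ be Schwartz. Poisson summation gives
$$\sum_{x\in\mathbb Z^d}\rho(x)\psi(x)-\int\rho\psi=\sum_{l\ne0}I_l,\qquad I_l=\int\rho\psi\,e^{-2\pi il\cdot x}dx.$$
The function $\psi$ has bounded derivatives of all orders and is constant along $x^*$. For Diophantine $x^*$, integrate by parts three times along $x^*$, and then $r$ times in a coordinate $j$ with $|l_j|$ maximal. This gives
$$|I_l|\le C_r\,t^{-3/2}\,|l\cdot x^*|^{-3}|l|^{-r}.$$
For large $r$ the bound is summable, and $C_r$ involves finitely many Schwartz seminorms of $\nu$. This proves (b).

Now let $x^*$ be arbitrary. Derivatives of $\psi$ of positive order decay rapidly with the distance from the tie hyperplanes. Such a derivative, multiplied by a derivative of $\rho$ of order $k\ge0$, has $L^1$ norm $O(t^{-(k+1)/2})$. Integration by parts in $x_j$ therefore gives $\sqrt t\,|I_l|\le C_r|l|^{-r}$, and for fixed $l$,
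$$\sqrt t\,I_l=\frac{\sqrt t}{2\pi il_j}\int\rho\,\partial_j\psi\,e^{-2\pi il\cdot x}dx+O(t^{-1/2}).$$

The distribution $\partial_jb$ is a finite linear combination of surface measures on cones $\mathcal K$ lying in the tie hyperplanes. Each cone is invariant under translation along $x^*$. Substitute $x+y=tx^*+\sqrt t\,v$. Up to $O(t^{-1/2})$, the last expression becomes a fixed linear combination of the terms
$$\int e^{2\pi il\cdot y}\nu(dy)\ \int_{\mathcal K}\rho_0(v-u)\,e^{-2\pi il\cdot(tx^*+\sqrt t\,v)}\,dS(v).$$
If $l\perp\mathcal K$, this term is independent of $t$ and continuous in $u$. Otherwise it tends to zero by the Riemann–Lebesgue lemma, uniformly for bounded $u$.

Hence $\sqrt t\,(F^\nu-G)$ converges locally uniformly to a continuous function. Schwartz densities are dense among densities in the norm $\|\cdot\|_1$. So (14) extends this conclusion to every density with finite mean, and proves (a). □

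## Appendix B. Asymptotic solution for the five-strategy game

In this Appendix, subscripts on $G$ denote its components, and $G_0=G_1+G_2+G_3$.

**B.1. The invariant plane.** For $u\in\Pi$, write $A_0u=(z_0,z_0,z_0,z_4,z_5)$. Then
$$z=\varepsilon B\begin{bmatrix}u_1+u_2+u_3\\u_4\\u_5\end{bmatrix},\qquad B=\begin{bmatrix}0&\beta&-\beta\\-\beta&0&\alpha\\\beta&-\alpha&0\end{bmatrix},$$
where $B$ is indexed by $0,4,5$. This identifies $\Pi$ with the plane $\alpha z_0+\beta(z_4+z_5)=0$. Similarly,
$$A_0\xi=(\zeta_0+M_1,\ \zeta_0+M_2,\ \zeta_0+M_3,\ \zeta_4,\ \zeta_5).$$
Here $\zeta=\varepsilon B(\xi_1+\xi_2+\xi_3,\xi_4,\xi_5)^{\mathrm T}$. The vector $(M_1,M_2,M_3)$ is standard normal on the plane of zero sum, and is independent of $\zeta$.

Let $M=\max_iM_i$ have density $g$, and put $Q(\theta)=\mathbf P(M>\theta)$ and $J(\theta)=\int_\theta^\infty Q$. Each $M_i$ is largest on a sector of angle $2\pi/3$. So, with $\Phi$ the standard normal distribution function, $\sqrt{3/2}\,M$ has density
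$$3\Phi'(y)\big(2\Phi(\sqrt3\,y)-1\big),\qquad y>0.\tag{15}$$
Thus $g$ is bounded, continuous and log-concave. On $\Pi$ we have
$$G_0=\mathbf E\,Q(\Theta),\qquad\Theta=\max(z_4+\zeta_4,z_5+\zeta_5)-z_0-\zeta_0.$$

**Lemma B.1.** *Let $D$ be the divergence of $f_1^0$ within $\Pi$. It does not depend on $\nu$ or $\kappa$. For fixed $\alpha$ and a suitable orientation of $\Pi'$,*
$$D=\frac{\mathbf E[\Theta g(\Theta)]}\alpha-2+O(\varepsilon),\qquad\omega=\frac12\sqrt{\frac3\alpha}\;\mathbf E[M\mathbf 1_{\{M>\Theta\}}],\qquad 2\operatorname{Re}\lambda\le-4-D,$$
*with the error uniform on $\Pi$.*

*Proof.* Freeze the coefficients $u_k$ in (7) at a point of $\Pi$. The result is $\mathcal LG$, for a cyclically invariant operator $\mathcal L$ with constant coefficients. This field is tangent to $\Pi$ and has Hamiltonian $\mathcal LH$, so its divergence within $\Pi$ is zero.

Hence $D+2$ is the trace on $\Pi$ of the map $v\mapsto\sum_kv_k\partial_k^2G$. This map sends the span of $e_0=(e_1+e_2+e_3)/3$, $e_4$ and $e_5$ into $\Pi$, so we may compute the trace in that basis. Let $\partial_0$ be the derivative along $e_0$, and $\Delta'$ the Laplacian along $\Pi'$. Since $\frac13\sum_{k\le3}\partial_k^2=\partial_0^2+\frac13\Delta'$,
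$$D+2=\tfrac13\Delta'G_0+\sum_{k=0,4,5}\partial_k^2G_k.\tag{16}$$

The variance of $\xi$ along $\Pi'$ is $\alpha/3$. Multiplying it by $r$ replaces $M$ by $\sqrt r\,M$ and leaves $\zeta$ unchanged. The heat equation therefore gives, on $\Pi$,
$$\frac\alpha6\Delta'G_0=\frac12\mathbf E[\Theta g(\Theta)],\qquad\frac\alpha6\Delta'H=\frac12\mathbf E[M\mathbf 1_{\{M>\Theta\}}].\tag{17}$$

To bound the sum in (16), put $U_0=z_0+\zeta_0+M$, $U_4=z_4+\zeta_4$ and $U_5=z_5+\zeta_5$. Say that $k$ beats $j$ if $U_k>U_j+r\varepsilon B_{jk}$. Almost surely, exactly one member of each pair beats the other. The quantity $1-\sum_{k=0,4,5}G_k(u+re_k)$ is the probability that this relation is cyclic.

In a cycle, all differences $U_j-U_k$ are $O(\varepsilon|r|)$. The difference $U_4-U_5$ is normal with variance $2\alpha\beta\varepsilon^2$, and $U_0$ has a bounded density given $\zeta$. So the probability is $O(\varepsilon r^2)$, and the sum in (16) is $O(\varepsilon)$. This proves the formula for $D$.

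On $\Pi'$ the Hessian of $H$ is the real scalar $\frac12\Delta'H$, while $A_0^{\mathrm T}$ acts as $\pm i\sqrt{3/\alpha}$. The formula for $\omega$ follows from (17) on differentiating $\nabla H=A_0^{\mathrm T}f_0$. The last inequality is (10), since $\operatorname{div}_Tf_1^0=D+2\operatorname{Re}\lambda$. □

**B.2. Proof of Proposition 3.7.**

*B.2.1. The limit $\varepsilon\to0$.* In the $z$-plane put $\theta=\max(z_4,z_5)-z_0$ and $v=z_4-z_5$. The measure $d\theta\,dv$ is a constant multiple of area, and $\max(z_4,z_5)=\alpha\theta+\beta|v|$. As $\varepsilon\to0$ we have, uniformly in $z$,
$$H\to H^0=\alpha\theta+J(\theta)+\beta|v|,\qquad D\to\frac{\theta g(\theta)}\alpha-2.$$

Integrals over level curves converge as well. To see this, use polar coordinates about the minimizer of $H^0$. For continuous $f$, the derivative $\frac d{dh}\int_{H\le h}f$ is a constant multiple of the angular integral of $fr/\partial_rH$ over the level curve. For $h>\min H^0$ the radii converge, and convexity bounds $\partial_rH$ away from zero. Gradients of convex functions converge wherever the limit is differentiable, here off the line $v=0$. Dominated convergence applies, locally uniformly in $h$.

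Let $[\theta_-,\theta_+]=\{\theta:\alpha\theta+J(\theta)\le h\}$. We obtain two conclusions. First, the time distribution on the orbit $H=h$ converges to the law under which $\theta$ is uniform on $[\theta_-,\theta_+]$ and the two signs of $v$ are equally likely. Second, $\Lambda(h)=\int_{H\le h}D\,d\theta\,dv$ converges locally in $C^1$ to $2\ell_\alpha(h)/(\alpha\beta)$, where
$$\ell_\alpha(h)=\int_{\theta_-}^{\theta_+}\big(h-\alpha\theta-J(\theta)\big)\big(\theta g(\theta)-2\alpha\big)\,d\theta.$$
By (9), $\bar a$ vanishes at a zero of $\Lambda$. At such a zero $\bar a'=\bar D$, which has the sign of $\Lambda'$.

*B.2.2. The limit $\alpha\to0$.* For $h>0$ put $\theta_h=J^{-1}(h)$. As $\alpha\to0$, we have $\theta_-\to\theta_h$ and $\alpha\theta_+\to h$. Hence $\ell_\alpha$ converges, locally in $C^1$ on $(0,\infty)$, to
$$\ell_0(h)=\int_{\theta_h}^\infty(h-J(\theta))\,\theta g(\theta)\,d\theta-h^2,\qquad\text{with}\quad\ell_0'(h)=\theta_hQ(\theta_h)-J(\theta_h).$$
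Log-concavity makes $J/Q$ non-increasing. So $\theta-J/Q$ changes sign exactly once, at some $\hat\theta>0$. Thus $\ell_0$ starts from $\ell_0(0+)=0$, increases until $h=J(\hat\theta)$, and has negative derivative afterwards. Also $\ell_0'(h)\le-h$ for $h\ge J(0)$. It therefore has a unique positive zero $h_0$, and
$$\ell_0'(h_0)<0,\qquad\theta_{h_0}<\hat\theta.$$

We claim that $Q(\hat\theta)>1/2$. This statement does not depend on the scale of $M$, so use the scale of (15). In polar coordinates,
$$Q(y)=\frac3\pi\int_0^{\pi/3}e^{-y^2/(2\cos^2\phi)}d\phi\qquad(y\ge0).$$
Hence $Q(y+r)\le Q(y)e^{-yr-r^2/2}$ for $r\geq0$, and $J(y)/Q(y)\le(1-\Phi(y))/\Phi'(y)$. At $y=0.8$ this bound is less than $0.74$, so the sign change occurs before $0.8$. The density (15) is at most $(3\sqrt3/\pi)\,ye^{-y^2/2}$. Therefore
$$1-Q(0.8)\le\frac{3\sqrt3}\pi(1-e^{-0.32})<0.46,$$
which proves the claim.

*B.2.3. Choice of parameters.* Fix $\alpha<\eta$ so small that $\ell_\alpha$ has a zero near $h_0$ with negative derivative, at which:

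- $Q(\theta_-)>1/2$;
- $Q<\eta/2$ on more than a fraction $1-\eta$ of $[\theta_-,\theta_+]$.

The second requirement can be met because $\theta_+\to\infty$.

For all small $\varepsilon$, $\Lambda$ has a nearby zero $h_*(\varepsilon)$, continuous in $\varepsilon$, with $\Lambda'<0$. This gives the first two conditions in (12). The limiting mean of $\theta g(\theta)$ is positive, so $\bar D>-2$ for small $\varepsilon$. Lemma B.1 then gives the third condition.

As $\varepsilon\to0$, we have $G_0\to Q(\theta)$. Also $G_4\to1-Q(\theta)$ locally uniformly on $v>0$, and likewise for $G_5$ on $v<0$. The limiting time distribution now gives the assertions about $G$.

Finally, the speed in the $z$-plane is $O(\varepsilon)$, while the orbit tends to a fixed closed curve. Its period therefore tends to infinity. By Lemma B.1, $\omega$ stays bounded away from zero on the orbit. So $\oint\omega\,ds$ is continuous in $\varepsilon$ and tends to infinity, and it lies outside $\pi\mathbb Z$ for some arbitrarily small $\varepsilon$. □

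**B.3. Proof of Proposition 3.8.**

*B.3.1. Coordinates.* On each energy level, the return map of $f_0$ preserves area. For $A_0$, its derivative at $\Gamma$ is the rotation through $\oint\omega\,ds$, which has non-real eigenvalues by (12). The implicit function theorem gives, for $A$ near $A_0$ and $|h-h_*|\le2\varrho$, a smooth annulus of periodic orbits of periods $\tau(h)$. For $A_0$ the annulus lies in $\Pi$, and for nearby $A$ it is a graph over $\Pi$.

Use coordinates $(\phi,h,w)\in\mathbb R/\mathbb Z\times\mathbb R\times\mathbb C$. Here $h=H$, the angle $\phi$ advances uniformly along the periodic orbits, and $w$ is the displacement from the graph along $\Pi'$.

The linearized return map in $w$ has determinant one and non-real eigenvalues. It therefore preserves a unique positive quadratic form of determinant one. Transport this form around the orbit, and change $w$ linearly so that the form becomes $|w|^2$. The linearized flow then reads $dw/ds=i\omega(\phi,h)w$, with $\omega$ real. These coordinates depend smoothly on $A$, and at $A_0$ the last change is the identity.

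Keep $\lambda(\phi,h)$ for the scalar of the unperturbed system. By (12) we can choose $\varrho,\gamma>0$ so that this system has $\bar a'<0$ and $1+\overline{\operatorname{Re}\lambda}\le-2\gamma$ for $|h-h_*|\le2\varrho$.

Let the triple be within distance $\delta$ of $(A_0,f_1^0,f_2^0)$. Since $f_1^0$ and $f_2^0$ are tangent to $\Pi$, equation (8) becomes, for $s\ge\max(K,1)$,
$$\begin{aligned}\frac{d\phi}{ds}&=\frac1{\tau(h)}+O\Big(|w|+\frac1s\Big),\qquad\frac{dh}{ds}=\frac{a(\phi,h)}s+O\Big(\frac{|w|}s+\frac1{s^2}\Big),\\ \frac{dw}{ds}&=i\omega w+\frac{\lambda w+j(\phi,h)}s+O\Big(|w|^2+\frac{\delta|w|}s+\frac{\delta+|w|}{s^2}+\frac K{s^3}\Big).\end{aligned}$$
Here $\|j\|_{C^1}=O(\delta)$, and $a$ is within $O(\delta)$ of its unperturbed value in $C^1$. For small $\delta$, the average $\bar a$ is decreasing and has a unique zero $h'=h_*+O(\delta)$. Let $\Gamma'$ be the orbit $h=h'$, $w=0$. This gives (a).

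*B.3.2. The trapping region.* Since $\oint\omega\,ds\notin2\pi\mathbb Z$, the equation
$$\tau^{-1}\partial_\phi\chi=i\omega\chi+j$$
has a unique periodic solution, and $\|\chi\|_{C^1}=O(\delta)$. Put $W=sw-\chi$. While $|W|\le1$, substitution gives
$$\frac{dW}{ds}=i\omega W+\frac{(1+\lambda)W+O(|W|^2+\delta)}s+O\Big(\frac{1+K}{s^2}\Big).$$

Let $k_1,k_2$ be the periodic functions of mean zero with
$$\tau^{-1}\partial_\phi k_1=a-\bar a,\qquad\tau^{-1}\partial_\phi k_2=2\big(\operatorname{Re}\lambda-\overline{\operatorname{Re}\lambda}\big).$$
Put $\tilde h=h-k_1/s$ and $I=|W|^2(1-k_2/s)$. Then
$$\frac{d\tilde h}{ds}=\frac{\bar a(h)}s+O\Big(\frac{1+K}{s^2}\Big),\qquad\frac{dI}{ds}\le\frac{-4\gamma|W|^2+C|W|^3+C\delta}s+O\Big(\frac{1+K}{s^2}\Big),\tag{18}$$
where $C$ is independent of $K$ and $\delta$. Choose $0<r\le1/2$ with $Cr\le\gamma$. Then choose $\delta$ so that $C\delta\le\gamma r^2$ and $|h'-h_*|<\varrho/2$. Define
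$$\mathcal R_s=\{\,|\tilde h-h_*|<\varrho,\ I<r^2\,\}.$$
These sets are non-empty for large $s$ and satisfy (b).

For $s$ beyond some $s_K$, (18) shows that $I$ decreases on the boundary $I=r^2$, and that $|\tilde h-h_*|$ decreases on the rest of the boundary. A solution therefore cannot leave $\mathcal R_s$. In particular $W$ stays bounded, so $w=O(1/s)$. In the time $\log s$, the first equation in (18) reads $d\tilde h/d\log s=\bar a(\tilde h)+o(1)$. Since $\bar a$ is decreasing with zero $h'$, we get $h\to h'$. This proves (c). □
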